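# Polynomial-factor inapproximability under ETH for forms of degree at least five over quasi-polynomially many ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how well a multi-linear function or a homogeneous polynomial of fixed degree $d$ can be maximized over an intersection of $m$ co-centered ellipsoids in dimension $n$. For $d=2$ the achievable ratio is independent of $n$. For higher degrees, He, Li and Zhang obtained the ratio $\Omega(n^{-(d-2)/2}\log^{-(d-1)}m)$ and asked whether it is tight. Assuming the Exponential Time Hypothesis (ETH), we prove that for $d\ge5$ its exponent of $n$ is optimal up to an absolute constant factor. There is a constant $c>0$ such that no polynomial-time algorithm attains the ratio $\Omega(n^{-cd}\log^{-\kappa}m)$, however large $\kappa$ is. For even $d\ge8$ the same holds for the relative ratio. Randomized algorithms are excluded under randomized ETH. The hard instances have up to $n^{\log_2 n}$ constraints. The proof encodes partial assignments of a Boolean formula by quadratic phases over $\mathbb F_3$, removes the unwanted phases with ellipsoids, and decodes by the polynomial inverse theorem for the Gowers $U^3$ norm.

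**Keywords** Multi-linear form · Polynomial optimization · Ellipsoidal constraints · Hardness of approximation · Gowers norm

**Mathematics Subject Classification** 90C26 · 90C60 · 68Q17 · 15A69 · 11B30

## 1 Introduction

Many problems in optimization ask for the largest value of a form on a set described by convex quadratic inequalities. The spectral norm of a tensor is one example. Others are the maximization of a square-free polynomial over the cube, and the advantage over a random assignment for a system of parity equations. An intersection of ellipsoids with a common center covers all these feasible sets.

For quadratic objectives, Nemirovski, Roos and Terlaky [23] proved that semidefinite relaxation gives the ratio $\Omega(1/\log m)$, where $m$ is the number of ellipsoids. The dimension $n$ plays no role in this bound. He, Li and Zhang [15] treated every fixed degree $d$ and obtained the ratio

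$$\Omega\big(n^{-(d-2)/2}\log^{-(d-1)}m\big),\tag{1}$$

which for forms of even degree is a relative ratio. Thus the number of constraints still costs only logarithms, while the dimension costs a power that grows with $d$. They left open whether (1) is tight. For the sphere and the cube, logarithmic factors can be saved; see Khot and Naor [20], So [26], Bhattiprolu et al. [5] and Hsieh et al. [18]. Hopkins and Tiegel [17] recently saved a polynomial factor for the special forms that arise from $2\to q$ norms.

The known lower bounds are of two kinds. The first kind concerns random inputs. Random forms have a sum-of-squares gap of about $n^{(d-2)/4}$ on the sphere [5,16], and lower bounds can also be derived from the presumed hardness of statistical detection problems [27]. The second kind rests on worst-case assumptions. Håstad and Venkatesh [14] excluded the factor $2^{(\log n)^{1-\epsilon}}$ for cubic forms on the cube, unless NP has quasi-polynomial algorithms. Harrow and Montanaro [13] and Barak et al. [2] proved hardness on the sphere under ETH. The factors in these worst-case results are all $n^{o(1)}$. They leave open the possibility that $(d-2)/2$ in (1) can be replaced by any positive number. The usual route to a polynomial factor goes through the sliding scale conjecture of Bellare et al. [3]; see [7,8] for partial results towards it.

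In this paper we rule out that possibility for all $d\ge5$, under ETH. In any ratio of the shape (1), with an arbitrary power of $\log m$, the exponent of $n$ must be at least $cd$ for an absolute constant $c>0$. To our knowledge, the published literature contains no earlier worst-case lower bound that is a fixed power of the dimension for these multi-linear problems or for the relative ratio.

The proof exploits the fact that constraints are almost free in (1). We use up to $n^{\log_2n}$ of them, which changes (1) only by a power of $\log n$. This is enough to spend one ellipsoid on each quadratic phase of a vector space over $\mathbb F_3$ of size $n^{\Omega(1)}$. The objective is large only at points that correlate with such phases, by a consequence of the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [11]. The ellipsoids then decide which phases are permitted. A phase carries on the order of $\log^2n$ bits, so we can check an arbitrary condition on that many bits with error $n^{-\Omega(1)}$. We apply this to a variant of the constraint satisfaction problem of Dinur and Manurangsi [8]. Gowers norms and quadratic codes have been used before in testing and in probabilistically checkable proofs [21,24,25]. The new step is to select the codewords by convex quadratic constraints.

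The result falls short of a complete answer to the question in [15]. The constant $c$ is small, and the degrees $3$ and $4$ are not covered. Nothing is claimed for the sphere, the cube, or any other class in which $m$ is bounded by a polynomial in $n$.

## 2 Models, notations, and the organization of the paper

Let $F$ be a $d$-linear function and $f$ a homogeneous polynomial of degree $d$. We consider the models

$$
\begin{array}{lll}
(P_1)&\max&F(x^1,x^2,\dots,x^d)\\
&\text{s.t.}&(x^j)^{\mathrm T}Q^j_ix^j\le1,\quad j=1,\dots,d,\quad i=1,\dots,m_j,\\
&&x^j\in\mathbb R^n,\quad j=1,\dots,d;\\[4pt]
(P_2)&\max&f(x)\\
&\text{s.t.}&x^{\mathrm T}Q_ix\le1,\quad i=1,\dots,m,\\
&&x\in\mathbb R^n.
\end{array}
$$

These are the models $(B^1_{\max})$ and $(B^2_{\max})$ of [15], with equal block dimensions in the first. All matrices are positive semidefinite, and those attached to any one block have a positive definite sum. For $(P_1)$ we put $m=\sum_jm_j$. The degree $d$ is fixed, and $m\ge2$. The data are rational and are listed explicitly, so a polynomial-time algorithm may use time polynomial in $m$.

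Write $v(P)$ for the optimal value of a problem $(P)$. An algorithm *estimates $v(P)$ with ratio $\tau$* if it returns a number in $[\tau v(P),v(P)]$. Any algorithm that finds a feasible point of value at least $\tau v(P)$ does so. An algorithm for $(P_2)$ has *relative ratio* $\tau$ if it finds a feasible $\hat x$ with

$$f(\hat x)-v_{\min}\ge\tau\,(v(P_2)-v_{\min}),$$

where $v_{\min}$ is the minimum of $f$ on the feasible set. Randomized algorithms must succeed with probability at least $2/3$.

ETH [19] states that, for some $\lambda>0$, no deterministic algorithm decides the satisfiability of 3-CNF formulas with $N$ clauses in time $O(2^{\lambda N})$. Randomized ETH states the same for bounded-error algorithms. Our reductions are deterministic, so each lower bound below holds for deterministic algorithms under ETH and for randomized algorithms under randomized ETH.

**Table 1** Organization of the results. The last column assumes ETH, holds for every fixed $\kappa\ge0$, and uses instances with $m\le n^{\log_2n}$.

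| Subsection | Model | Ratio achieved in [15] | Ratio excluded here |
|---|---|---|---|
| 5.1 | $(P_1)$, $d\ge5$ | (1) | $\Omega(n^{-cd}\log^{-\kappa}m)$ |
| 5.2 | $(P_2)$, $d\ge5$ | (1), for odd $d$ | $\Omega(n^{-cd}\log^{-\kappa}m)$ |
| 5.2 | $(P_2)$, even $d\ge8$, relative ratio | (1) | $\Omega(n^{-cd}\log^{-\kappa}m)$ |

Section 3 constructs the combinatorial problem from which we reduce, and Section 4 develops the tools on quadratic phases.

We need some notation for functions $g:\mathbb F_3^r\to\mathbb C$. The symbol $\mathsf E$ denotes a uniform average, and $\langle g,g'\rangle=\mathsf E_s\,g(s)\overline{g'(s)}$. We call $g$ *bounded* if $|g|\le1$ everywhere. Let $\omega=e^{2\pi\mathrm i/3}$. A symmetric matrix $A\in\mathbb F_3^{r\times r}$ and a vector $\xi\in\mathbb F_3^r$ define the *quadratic phase*

$$\phi_{A,\xi}(s)=\omega^{s^{\mathrm T}As+\xi^{\mathrm T}s}.$$

For fixed $A$, the functions $\phi_{A,\xi}$ form an orthonormal basis. We put

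$$\operatorname{cor}_A(g)=\max_\xi|\langle g,\phi_{A,\xi}\rangle|.$$

With $\partial_hg(s)=g(s)\overline{g(s+h)}$, the Gowers norm is given by $\|g\|_{U^3}^8=\mathsf E_{s,h,h',h''}\,\partial_h\partial_{h'}\partial_{h''}g(s)$.

We quote two results and prove everything else.

**Fact 1** (Ben-Sasson and Sudan [4], Dinur [6]; stated in this form in [8, Theorem 6]) *There are constants $\varepsilon\in(0,1)$ and $\Delta$, and a polynomial-time map from 3-CNF formulas with $N$ clauses to 3-CNF formulas $\Phi$ with at most $N(\log N)^{O(1)}$ clauses, with the following properties. Each variable occurs in at most $\Delta$ clauses of $\Phi$. If the input is satisfiable, then so is $\Phi$. Otherwise, every assignment violates at least an $\varepsilon$ fraction of the clauses of $\Phi$.*

**Fact 2** (Gowers, Green, Manners and Tao [11, Corollary 1.2], with $p=3$) *There is an absolute constant $K\ge1$ with the following property. If $0<\delta\le1/2$ and $g:\mathbb F_3^r\to\mathbb C$ is bounded with $\|g\|_{U^3}\ge\delta$, then $\operatorname{cor}_A(g)\ge\delta^K$ for some symmetric matrix $A$.*

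The implied constant in [11] has been absorbed into $K$, which is possible because $\delta\le1/2$. The polynomial dependence on $\delta$ is essential for us. The earlier inverse theorems [12,24] would not give a polynomial gap.

## 3 A consistency problem with long labels

Let $\Phi$ be a formula produced by Fact 1. After repeating some clauses once, we may assume that the number $\nu$ of clauses is prime. This at most halves $\varepsilon$ and doubles $\Delta$, and we keep the same letters for the new constants. We index the clauses by $\mathbb Z_\nu$. Throughout the paper $\nu$ is assumed to be sufficiently large, since formulas of bounded size can be decided directly.

The construction follows Dinur and Manurangsi [8], and is related to the birthday repetition of Aaronson, Impagliazzo and Moshkovitz [1]. We need a different range of parameters, in which a problem on $L$ vertices has labels of $o(\log^2L)$ bits. We therefore give a full proof.

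### 3.1 A family of sets of clauses

Put

$$\sigma=\lceil\nu^{9/20}\rceil,\qquad U=\mathbb Z_\nu^{2\sigma},\qquad L=|U|=\nu^{2\sigma}.$$

To each $u=(a_1,b_1,\dots,a_\sigma,b_\sigma)\in U$ we attach a union of $\sigma$ arithmetic progressions,

$$S_u=\{a_it+b_i:\ 1\le i,t\le\sigma\}\subseteq\mathbb Z_\nu .$$

**Lemma 1** *Let $u$ be uniform in $U$, and let $J\subseteq\mathbb Z_\nu$.*

*(a) If $|J|\ge\nu^{3/4}$, then $\operatorname{Prob}\{S_u\cap J=\emptyset\}\le L^{-1/10}$.*

*(b) If $|J|\ge\varepsilon\nu$, then $\operatorname{Prob}\{|S_u\cap J|<\varepsilon\sigma^2/8\}\le L^{-1/10}$.*

*Proof* For uniform $(a,b)\in\mathbb Z_\nu^2$, the points $at+b$ with $1\le t\le\sigma$ are uniform and pairwise independent. Hence the number $X$ of indices $t$ for which $at+b$ lies in a given set $J'$ has mean $\mu=\sigma|J'|/\nu$ and variance at most $\mu$.

For (a), take $J'=J$. Then $\mu\ge\nu^{1/5}$, and Chebyshev's inequality gives $\operatorname{Prob}\{X=0\}\le\nu^{-1/5}$. The $\sigma$ progressions are independent, so all of them miss $J$ with probability at most $\nu^{-\sigma/5}=L^{-1/10}$.

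For (b), reveal the progressions one at a time. Say that a progression *fails* if it covers fewer than $\varepsilon\sigma/4$ new elements of $J$. Whatever has been revealed, the uncovered part $J'$ of $J$ has at least $\varepsilon\nu-\sigma^2\ge\varepsilon\nu/2$ elements, so $\mu\ge\varepsilon\sigma/2$. The points of a progression are distinct unless $a=0$. The conditional probability of failure is therefore at most

$$\operatorname{Prob}\{X<\mu/2\}+\frac1\nu\le\frac4\mu+\frac1\nu\le\frac9{\varepsilon\sigma}.$$

If $|S_u\cap J|<\varepsilon\sigma^2/8$, then at least $\sigma/2$ progressions fail. This has probability at most

$$2^\sigma\Big(\frac9{\varepsilon\sigma}\Big)^{\sigma/2}=\Big(\frac{36}{\varepsilon\sigma}\Big)^{\sigma/2}\le\nu^{-\sigma/5}=L^{-1/10}.\qquad\square$$

### 3.2 Consistency of local assignments

A *label* of $u$ is an assignment to the variables occurring in the clauses of $S_u$ that satisfies all these clauses. Let $\Sigma_u$ be the set of labels of $u$. By listing the values in a fixed order and padding with zeros, we regard $\Sigma_u$ as a subset of $\{0,1\}^{3\sigma^2}$. Labels $\alpha\in\Sigma_u$ and $\beta\in\Sigma_w$ are *consistent* if they agree on every variable that both of them assign. A *partial labeling* chooses one label for each vertex in some subset of $U$.

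If $\Phi$ is satisfiable, the restrictions of a satisfying assignment are pairwise consistent labels. In the other case very few pairs can be consistent.

**Proposition 1** *Suppose that every assignment violates at least $\varepsilon\nu$ clauses of $\Phi$. Then, for any two partial labelings $(\alpha_u)$ and $(\beta_w)$, fewer than $L^{-1/30}L^2$ pairs $(u,w)\in U^2$ have $\alpha_u$ and $\beta_w$ both defined and consistent.*

*Proof* Let $\eta=L^{-1/30}$, so that $L^{-1/10}=\eta^3$, and suppose that there are at least $\eta L^2$ such pairs. We first find a large set of labels that nearly agree with one another, by dependent random choice [9].

Let $\Gamma(w)$ be the set of $u$ for which $\alpha_u$ and $\beta_w$ are defined and consistent. By the Cauchy–Schwarz inequality, $\mathsf E_w|\Gamma(w)|^2\ge\eta^2L^2$. Call an ordered pair $(u,u')$ *conflicting* if $\alpha_u$ and $\alpha_{u'}$ assign opposite values to at least $3\nu^{3/4}$ variables. For such a pair, at least $\nu^{3/4}$ clauses contain one of these variables. If $u,u'\in\Gamma(w)$, then $S_w$ contains none of these clauses. By Lemma 1(a), this happens for at most an $\eta^3$ fraction of all $w$.

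Let $Z(w)$ be the number of conflicting pairs in $\Gamma(w)$. We have shown that $\mathsf E_wZ(w)\le\eta^3L^2$, and so

$$\mathsf E_w\Big[|\Gamma(w)|^2-\frac{Z(w)}{2\eta}\Big]\ge\frac{\eta^2L^2}2 .$$

Consequently some $\Gamma=\Gamma(w)$ satisfies $|\Gamma|\ge\eta L/2$ and $Z(w)\le2\eta|\Gamma|^2$. The formula has at most $3\nu$ variables. For independent uniform $u,u'\in\Gamma$, the expected number of variables on which $\alpha_u$ and $\alpha_{u'}$ disagree is thus at most

$$3\nu^{3/4}+6\eta\nu\le4\nu^{3/4}.\tag{2}$$

For a variable $h$, let $p_h^0$ and $p_h^1$ be the fractions of $u\in\Gamma$ for which $\alpha_u$ assigns it $0$ and $1$, respectively. Put $r_h=\min\{p_h^0,p_h^1\}$. The expectation bounded in (2) equals $\sum_h2p_h^0p_h^1$, so $\sum_hr_h^2\le2\nu^{3/4}$.

Give each variable its more frequent value, breaking ties arbitrarily. Let $J$ be the set of clauses violated by this assignment; then $|J|\ge\varepsilon\nu$. For $j\in J$, let $q_j$ be the fraction of $u\in\Gamma$ with $j\in S_u$. Each such $\alpha_u$ satisfies clause $j$, so it differs from our assignment on some variable of that clause. Hence $q_j$ is at most the sum of $r_h$ over the at most three variables of clause $j$. It follows that

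$$\sum_{j\in J}q_j^2\le3\Delta\sum_hr_h^2\le6\Delta\nu^{3/4}.\tag{3}$$

On the other hand, by Lemma 1(b), at most $\eta^3L\le|\Gamma|/2$ vertices have $|S_u\cap J|<\varepsilon\sigma^2/8$. Therefore $\sum_{j\in J}q_j\ge\varepsilon\sigma^2/16$, and

$$\sum_{j\in J}q_j^2\ge\frac{\varepsilon^2\sigma^4}{256\,\nu}\ge\frac{\varepsilon^2}{256}\,\nu^{4/5}.$$

This contradicts (3) for large $\nu$. $\square$

## 4 Quadratic phases

### 4.1 A form that detects a common quadratic part

We start with the standard estimate for Gauss sums.

**Lemma 2** *For all symmetric $A,B$ and all $\xi,\zeta$, we have $|\langle\phi_{A,\xi},\phi_{B,\zeta}\rangle|^2\le3^{-\operatorname{rank}(A-B)}$.*

*Proof* Let $\phi=\phi_{A-B,\,\xi-\zeta}$. The left side equals

$$\mathsf E_{s,h}\,\phi(s+h)\overline{\phi(s)}=\mathsf E_h\Big[\phi(h)\,\mathsf E_s\,\omega^{2s^{\mathrm T}(A-B)h}\Big].$$

The inner average is $1$ if $(A-B)h=0$, and is $0$ otherwise. $\square$

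For functions $g_1,\dots,g_4$ on $\mathbb F_3^r$, define

$$
\begin{aligned}
D[g_2,g_3,g_4](s)&=\mathsf E_t\,g_2(t)\,g_3(s+t)\,g_4(s-t),\\
\Lambda(g_1,g_2,g_3,g_4)&=\mathsf E_s\,g_1(s)\,D[g_2,g_3,g_4](s).
\end{aligned}
$$

Every quadratic form $q$ over $\mathbb F_3$ satisfies

$$q(s)+q(t)+q(s+t)+q(s-t)=3q(s)+3q(t)=0.\tag{4}$$

Thus $\Lambda=1$ when all four functions equal $\phi_{A,0}$. The next lemma is an approximate converse. It matters that one matrix $A$ serves all three functions. We obtain this by applying the inverse theorem to $D$, a device known as stashing; see Manners [22].

**Lemma 3** *Let $g_2,g_3,g_4$ be bounded, let $D=D[g_2,g_3,g_4]$, and suppose that $\mathsf E_s|D(s)|^2\ge\delta$, where $0<\delta\le1/2$. Then there is a symmetric matrix $A$ with $\operatorname{cor}_A(g_i)\ge\delta^K$ for $i=2,3,4$.*

*Proof* We first recall the argument of Gowers [10] showing that, for every $g_1$,

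$$|\Lambda(g_1,g_2,g_3,g_4)|\le\|g_1\|_{U^3}.\tag{5}$$

Replace $(s,t)$ by $(s+h_2+h_3+h_4,\ t-h_3+h_4)$, and average also over $h_2,h_3,h_4$. This does not change $\Lambda$. The arguments of $g_2,g_3,g_4$ become

$$t-h_3+h_4,\qquad s+t+h_2+2h_4,\qquad s-t+h_2+2h_3,$$

so the factor $g_i$ does not depend on $h_i$. Fix $(s,t)$, and apply the Cauchy–Schwarz inequality three times, duplicating $h_2,h_3,h_4$ in turn. The step that duplicates $h_i$ eliminates all copies of the bounded function $g_i$. The eighth power of the modulus of the average over $h_2,h_3,h_4$ is then bounded by $\|g_1\|_{U^3}^8$, which proves (5).

Now take $g_1=\overline D$, which is bounded. Then (5) gives $\|\overline D\|_{U^3}\ge\mathsf E_s|D(s)|^2\ge\delta$. By Fact 2, there are $A$ and $\xi$ with

$$|\Lambda(\phi_{A,\xi},g_2,g_3,g_4)|=|\langle\overline D,\phi_{A,\xi}\rangle|\ge\delta^K.$$

Expand $g_i=\sum_\zeta c_i(\zeta)\phi_{A,\zeta}$. Here $\sum_\zeta|c_i(\zeta)|^2\le1$ and $\max_\zeta|c_i(\zeta)|=\operatorname{cor}_A(g_i)$. By (4), the number $\Lambda(\phi_{A,\xi},\phi_{A,\zeta_2},\phi_{A,\zeta_3},\phi_{A,\zeta_4})$ is $1$ if

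$$\xi+\zeta_3+\zeta_4=0\quad\text{and}\quad\zeta_2+\zeta_3-\zeta_4=0,$$

and is $0$ otherwise. Hence

$$\Lambda(\phi_{A,\xi},g_2,g_3,g_4)=\sum_\zeta c_2(\zeta-\xi)\,c_3(\zeta)\,c_4(-\zeta-\xi).$$

Bound any one of the three factors by its maximum modulus, and apply the Cauchy–Schwarz inequality to the other two. This gives $\delta^K\le\operatorname{cor}_A(g_i)$ for each $i$. $\square$

### 4.2 Encoding and decoding the labels

Put

$$k=\lceil\log_3L\rceil,\qquad\rho=\lfloor k/20\rfloor,\qquad G=\mathbb F_3^k .$$

There are at least $3^{k^2/2}$ symmetric $k\times k$ matrices over $\mathbb F_3$. At most $3^{2k^2/5}$ matrices have rank at most $k/5$, because each of them is a product of a $k\times\lfloor k/5\rfloor$ matrix and a $\lfloor k/5\rfloor\times k$ matrix. A greedy search therefore finds, in time $2^{O(k^2)}$, at least $3^{k^2/10}$ symmetric matrices whose pairwise differences have rank greater than $k/5$. Since $k\ge2\sigma\log_3\nu$, this number exceeds $2^{3\sigma^2}$. We may thus fix symmetric matrices $M_\alpha$, for $\alpha\in\{0,1\}^{3\sigma^2}$, with

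$$\operatorname{rank}(M_\alpha-M_{\alpha'})\ge4\rho\qquad\text{whenever }\alpha\ne\alpha'.\tag{6}$$

For $g:G\to\mathbb C$ and $\theta>0$, let $\mathcal L_\theta(g)$ be the set of strings $\alpha$ for which some symmetric $B$ satisfies

$$\operatorname{rank}(B-M_\alpha)<\rho\quad\text{and}\quad\operatorname{cor}_B(g)\ge\theta .$$

A Johnson-type argument shows that this list is short.

**Lemma 4** *If $g$ is bounded and $\theta^2\ge2\cdot3^{-\rho}$, then $|\mathcal L_\theta(g)|\le2/\theta^2$.*

*Proof* Let the list have $\ell\ge1$ elements. For each of them choose a matrix $B_i$ as in the definition. Then choose a unimodular multiple $\psi_i$ of a phase with matrix $B_i$ such that $\langle g,\psi_i\rangle$ is real and at least $\theta$. By (6), $\operatorname{rank}(B_i-B_j)\ge2\rho$ for $i\ne j$. Lemma 2 gives $|\langle\psi_i,\psi_j\rangle|\le3^{-\rho}\le\theta^2/2$. Therefore

$$\ell^2\theta^2\le\Big|\Big\langle g,\sum_i\psi_i\Big\rangle\Big|^2\le\Big\langle\sum_i\psi_i,\sum_i\psi_i\Big\rangle\le\ell+\frac{\ell^2\theta^2}2,$$

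and the claim follows. $\square$

## 5 Polynomial optimization with quadratic constraints

### 5.1 Multi-linear function optimization

The case $d=5$ contains all the ideas, so we treat it first. It is convenient to describe the instance with complex variables. For $y,z:G\to\mathbb C$, write $(y\otimes z)(s',s'')=y(s')z(s'')$, which is a function on $G^2=\mathbb F_3^{2k}$. Write $M_\alpha\oplus M_\beta$ for the block diagonal matrix with blocks $M_\alpha$ and $M_\beta$.

**Reduction 1**

- *Input: the formula $\Phi$ of Section 3.*
- *Introduce five blocks of variables. For $i=1,2,3$, the block $x^i$ consists of one function $x^i_{uw}:G^2\to\mathbb C$ for each $(u,w)\in U^2$. The blocks $y$ and $z$ consist of functions $y_u,z_w:G\to\mathbb C$ for $u,w\in U$.*
- *Require every value of every one of these functions to have squared modulus at most $1$.*
- *Call a symmetric $2k\times2k$ matrix $A$ forbidden for $(u,w)$ if $\operatorname{rank}(A-M_\alpha\oplus M_\beta)\ge\rho$ for every consistent pair $(\alpha,\beta)\in\Sigma_u\times\Sigma_w$. For each $(u,w)$, each such $A$, and each $\xi\in G^2$, add the constraint*

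$$3^\rho\,\big|\langle x^3_{uw},\phi_{A,\xi}\rangle\big|^2\le1.\tag{7}$$

- *Output: these constraints, together with the objective*

$$F_5(x^1,x^2,x^3,y,z)=\operatorname{Re}\ \mathsf E_{u,w}\,\Lambda\big(x^1_{uw},x^2_{uw},x^3_{uw},y_u\otimes z_w\big).$$

To obtain real rational data, write each complex variable as $a+b\omega$ with $a,b\in\mathbb R$. We have

$$\omega^2=-1-\omega,\qquad\operatorname{Re}(a+b\omega)=a-b/2,\qquad|a+b\omega|^2=a^2-ab+b^2 .$$

Thus $F_5$ is a real $5$-linear function. Each constraint involves a single block, and is given by a positive semidefinite matrix of rank at most two. All coefficients are rational numbers of $O(k)$ bits. The modulus constraints make the sum of the matrices of each block positive definite.

The blocks $x^i$ have real dimension $n_0=2L^29^k$. We pad $y$ and $z$ to the same dimension with unused variables whose squares are constrained to be at most $1$. If $m_0$ is the total number of constraints, then

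$$9^k\le n_0\le18L^4,\qquad m_0\le5n_0+L^2\,3^{k(2k+1)}\,9^k\le3^{3k^2}.\tag{8}$$

Whether a matrix is forbidden can be decided by enumerating the pairs of labels. The whole instance is therefore constructed in time $2^{O(k^2)}$. Since $k=O(\nu^{9/20}\log\nu)$ and $\nu\le N(\log N)^{O(1)}$, we have

$$2^{O(k^2)}\le2^{O(N^{0.91})}.\tag{9}$$

We analyze $F_5$ together with the nonnegative form of degree eight

$$H(x^2,x^3,y,z)=\mathsf E_{u,w}\,\mathsf E_s\,\big|D[x^2_{uw},x^3_{uw},y_u\otimes z_w](s)\big|^2 .$$

On the feasible set, the Cauchy–Schwarz inequality gives

$$F_5^2\le H\le1.\tag{10}$$

**Theorem 1** *Let $\gamma=1/(500K)$, and let $\nu$ be sufficiently large.*

*(a) If $\Phi$ is satisfiable, then $F_5=H=1$ at some feasible point.*

*(b) If every assignment violates at least $\varepsilon\nu$ clauses, then $H\le L^{-2\gamma}$ and $|F_5|\le L^{-\gamma}$ at every feasible point.*

*Proof* (a) Let $\alpha_u\in\Sigma_u$ be the restrictions of a satisfying assignment. Set

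$$y_u=z_u=\phi_{M_{\alpha_u},0},\qquad x^1_{uw}=x^2_{uw}=x^3_{uw}=y_u\otimes z_w=\phi_{M_{\alpha_u}\oplus M_{\alpha_w},\,0}.$$

All these values have modulus one. The pair $(\alpha_u,\alpha_w)$ is consistent, so every matrix forbidden for $(u,w)$ differs from $M_{\alpha_u}\oplus M_{\alpha_w}$ by a matrix of rank at least $\rho$. Lemma 2 shows that (7) holds. By (4) we have $F_5=1$, and then $H=1$ by (10).

(b) Put

$$\delta=L^{-1/(200K)},\qquad\theta=\delta^K=L^{-1/200}.$$

Since $3^{-\rho}\le3L^{-1/20}$, for large $\nu$ we have $\delta\le1/2$ and $\theta^2\ge2\cdot3^{-\rho}$. We also have $2\delta\le L^{-2\gamma}$. By (10), it suffices to prove that $H<2\delta$ on the feasible set.

Suppose that $H\ge2\delta$ at a feasible point. Call $(u,w)$ *good* if

$$\mathsf E_s\,\big|D[x^2_{uw},x^3_{uw},y_u\otimes z_w](s)\big|^2\ge\delta .$$

Each of these averages is at most $1$, so at least a $\delta$ fraction of the pairs are good.

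Fix a good pair. By Lemma 3 there is a symmetric matrix $A$ with

$$\operatorname{cor}_A(x^3_{uw})\ge\theta\qquad\text{and}\qquad\operatorname{cor}_A(y_u\otimes z_w)\ge\theta.\tag{11}$$

Since $3^\rho\theta^2>1$, the first inequality and (7) show that $A$ is not forbidden for $(u,w)$. Hence there is a consistent pair $(\alpha,\beta)\in\Sigma_u\times\Sigma_w$ with $\operatorname{rank}(A-M_\alpha\oplus M_\beta)<\rho$. Partition $A$ into $k\times k$ blocks $A_{ij}$. Passing to submatrices gives

$$\operatorname{rank}(A_{11}-M_\alpha)<\rho,\qquad\operatorname{rank}(A_{22}-M_\beta)<\rho.$$

Choose $\xi=(\xi',\xi'')$ attaining the second correlation in (11). For fixed $s''$, the function $s'\mapsto\phi_{A,\xi}(s',s'')$ is a unimodular multiple of $\phi_{A_{11},\,\xi'+2A_{12}s''}$. Since $z_w$ is bounded,

$$\theta\le|\langle y_u\otimes z_w,\phi_{A,\xi}\rangle|\le\mathsf E_{s''}\,\big|\langle y_u,\phi_{A_{11},\,\xi'+2A_{12}s''}\rangle\big|\le\operatorname{cor}_{A_{11}}(y_u).$$

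Thus $\alpha\in\mathcal L_\theta(y_u)$. Exchanging the two coordinates shows in the same way that $\beta\in\mathcal L_\theta(z_w)$.

We have proved that, for every good pair $(u,w)$, the lists $\Sigma_u\cap\mathcal L_\theta(y_u)$ and $\Sigma_w\cap\mathcal L_\theta(z_w)$ contain a consistent pair of labels. The first list depends only on $u$, and the second only on $w$. By Lemma 4, each has at most $2/\theta^2$ elements.

Choose one label from each nonempty list, uniformly and independently. This defines two partial labelings. The expected fraction of pairs on which they are defined and consistent is at least

$$\frac{\delta\theta^4}4\ge\frac{L^{-1/40}}4\ge L^{-1/30}.$$

Some choice attains this fraction, contradicting Proposition 1. $\square$

We now pass to general $d$ by multiplying copies of $F_5$. In the rest of the paper,

$$c=\gamma/90 .$$

**Theorem 2** *Assume ETH, and fix $d\ge5$ and $\kappa\ge0$. No deterministic polynomial-time algorithm estimates $v(P_1)$ with ratio $\Omega(n^{-cd}\log^{-\kappa}m)$. This holds even for instances with $m\le n^{\log_2n}$ whose constraint matrices have rank at most two. Under randomized ETH, the same is true of randomized algorithms.*

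*Proof* Let $j=\lfloor d/5\rfloor$, so that $j\ge d/9$. Take $j$ copies of the instance of Reduction 1 on disjoint blocks. Add $d-5j$ further blocks, each constrained to the cube $[-1,1]^{n_0}$. Let $F$ be the product of the $j$ copies of $F_5$ and the first coordinates of the additional blocks. This is an instance of $(P_1)$ with $n=n_0$.

If $v_5$ is the maximum of $F_5$, then each copy of $F_5$ ranges over $[-v_5,v_5]$. Hence $v(P_1)=v_5^{\,j}$. By (8), for large $\nu$,

$$9^k\le n\le L^5,\qquad m\le d\,3^{3k^2}\le n^{\log_2n}.\tag{12}$$

By Fact 1 and Theorem 1, $v(P_1)=1$ if the original formula is satisfiable. Otherwise

$$v(P_1)\le L^{-\gamma j}\le n^{-\gamma d/45}=n^{-2cd}.\tag{13}$$

By (12) we have $\log m=O(\log^2n)$. A ratio $\Omega(n^{-cd}\log^{-\kappa}m)$ therefore exceeds $n^{-2cd}$ for large $n$, and an estimate with this ratio separates the two cases. The instance is constructed in time $2^{O(k^2)}$, and an algorithm that is polynomial in its length also runs in time $2^{O(k^2)}$. By (9), satisfiability would be decided in time $2^{O(N^{0.91})}$, with bounded error if the algorithm is randomized. This contradicts the corresponding hypothesis. $\square$

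### 5.2 Homogeneous polynomial optimization

A multi-linear function is a homogeneous polynomial in the union of its blocks, so the lower bound carries over to $(P_2)$.

**Theorem 3** *Assume ETH, and fix $d\ge5$ and $\kappa\ge0$. No deterministic polynomial-time algorithm estimates $v(P_2)$ with ratio $\Omega(n^{-cd}\log^{-\kappa}m)$, even for instances with $m\le n^{\log_2n}$. Under randomized ETH, the same is true of randomized algorithms.*

*Proof* In the instance constructed for Theorem 2, join the $d$ blocks into one vector $x$ of dimension $n=dn_0$. Put $f(x)=F(x^1,\dots,x^d)$, and extend the constraint matrices by zeros. Their sum is positive definite, and the optimal value is unchanged. The bounds (12) and (13) remain valid for this $n$, so the same argument applies. $\square$

For even $d$, the guarantee of [15] is a relative one, and Theorem 3 does not address it. Indeed, the range of the above $f$ is symmetric about zero, so $x=0$ already has relative ratio $1/2$. We use the nonnegative form $H$ instead.

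**Theorem 4** *Assume ETH, and fix an even $d\ge8$ and $\kappa\ge0$. No deterministic polynomial-time algorithm for $(P_2)$ has relative ratio $\Omega(n^{-cd}\log^{-\kappa}m)$. This holds even when $f$ is a sum of squares and $m\le n^{\log_2n}$. Under randomized ETH, the same is true of randomized algorithms.*

*Proof* Let $j=\lfloor d/8\rfloor$, so that $j\ge d/15$. Keep the blocks $x^2,x^3,y,z$ of Reduction 1 and their constraints. Add a scalar variable $x_0$ with $x_0^2\le1$, and put

$$f=x_0^{\,d-8j}\,H(x^2,x^3,y,z)^j .$$

This is a form of degree $d$ in $n=4n_0+1$ variables with rational coefficients. It can be written down in time $2^{O(k^2)}$, and (12) holds. Since $H$ is a sum of squares and $d-8j$ is even, $f$ is a sum of squares. As $f(0)=0$, we have $v_{\min}=0$. A point with relative ratio $\tau$ therefore has value at least $\tau v(P_2)$.

By Theorem 1, $v(P_2)=1$ in the satisfiable case. In the other case,

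$$v(P_2)\le L^{-2\gamma j}\le n^{-2\gamma d/75}\le n^{-2cd}.$$

We conclude as in the proof of Theorem 2. $\square$

To summarize, let $e(d)$ be the infimum of all $e\ge0$ such that, for some $\kappa$, a randomized polynomial-time algorithm estimates $v(P_1)$ with ratio $\Omega(n^{-e}\log^{-\kappa}m)$ on all instances of degree $d$. By [23], $e(2)=0$. Theorem 2 and [15, Theorem 6] determine the order of growth of this exponent.

**Corollary 1** *Under randomized ETH, $cd\le e(d)\le(d-2)/2$ for every $d\ge5$.*

We add two remarks on the hard instances. First, in each construction the objective depends only on $n$ and $d$; the formula enters only through the constraints (7). Second, the ellipsoids may be replaced by slabs. Every complex number $p$ satisfies $\sum_{i=0}^2(\operatorname{Re}\omega^ip)^2=\tfrac32|p|^2$. Replacing each constraint $|p|^2\le1$ by the three constraints $(\operatorname{Re}\omega^ip)^2\le1$ therefore gives a feasible set that contains the original one and lies within its dilation by $\sqrt2$. The optimal value changes by a factor of at most $2^{d/2}$, so Theorems 2–4 also hold for centrally symmetric polytopes.

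The exact value of $e(d)$ remains unknown for $d\ge3$, and our argument does not show that $e(3)$ or $e(4)$ is positive. It needs four factors to detect a quadratic phase, and one of them must be split in two to compare the labels of different vertices. It also spends one constraint on every forbidden phase. Reaching lower degrees, or the sphere, will require a further idea.
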